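# Recovering Arbitrarily Structured Activations Using Few Compressive Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak contiguous block of activation can be localized from logarithmically many adaptive linear measurements, using nearly the least sensing energy that any number of measurements would need. We prove that the same is true of every structure. Let $\Theta$ be any finite class of signals. Any adaptive sensing scheme, however long, can be simulated in total variation by $O(\log|\Theta|)$ measurements, while its energy grows by only a power of $\log\log|\Theta|$. The measurements can even be one-bit threshold queries. For one-bit measurements this determines, for every class, the tradeoff between signal strength and number of measurements, up to logarithmic factors. For $m$ real-valued measurements with $m<\log|\Theta|$, the further loss is at most $|\Theta|^{O(1/m)}$, and a lower bound shows that this cannot be improved in general.

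## 1 Introduction

Adaptive compressive sensing has two aims. It should take few measurements, and it should recover weak signals by directing sensing energy to where it is useful. These aims appear to conflict. An energy-efficient scheme may take a very large number of faint measurements and change direction after each one. A scheme with few measurements must commit a large share of its energy before seeing any response.

Balakrishnan, Kolar, Rinaldo and Singh (2012) showed that there is no conflict for a contiguous $k_1\times k_2$ block in an $n_1\times n_2$ matrix. Given $m$ unit-norm measurements, their adaptive lower bound on the signal-to-noise ratio (SNR) is of order

$$\frac1{\sqrt m}\max\left(\frac{\sqrt{n_1n_2}}{k_1k_2},\ \frac1{\sqrt{\min(k_1,k_2)}}\right).$$

This bound uses only the total energy. A binary search nevertheless attains it, up to a logarithmic factor, with $m$ of order $\log(n_1n_2)$, which is the number of bits needed to name the block.

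That search relies on the geometry of rectangles. Later positive results also use a separate search for each structure. For a general class, such as the copies of an arbitrary subgraph, no energy-optimal scheme is known explicitly. We show that, whatever that scheme is, it can be compressed.

**Summary of our contributions.** Our main result, Theorem 2, converts any adaptive scheme into one with a prescribed number $m$ of measurements of equal energy. The new scheme reproduces the law of the entire transcript of the old one, so the result applies to detection, localization and estimation alike. Its cost depends neither on the dimension nor on the length of the original scheme. Theorem 8 does the same with one-bit measurements. Thus a randomized form of compressive binary search is nearly minimax optimal for every structure.

Table 1 gives the consequences for localization. There $E^*$ is the energy needed when the number of measurements is unlimited.

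*Table 1. Localization at a fixed risk level, with $H=\log|\Theta|$ large and constant factors omitted.*

| Measurements | Necessary | Sufficient for every class |
|---|---|---|
| Real-valued | SNR $\ge\sqrt{E^*/m}$ for every class, and SNR $\ge e^{cH/m}\sqrt{E^*/m}$ for some | SNR $\ge e^{CH/m}(\log H)^C\sqrt{E^*/m}$ |
| One-bit | $m\ge H$ and SNR $\ge\sqrt{E^*/m}$, for every class | $m\ge H$ and SNR $\ge(\log m)^C\sqrt{E^*/m}$ |

These results are information theoretic. The procedures enumerate $\Theta$, and the exponent $C$ is large and has not been optimized. We do not know whether the factor $(\log H)^C$ can be replaced by a constant.

**Related work.** Arias-Castro, Candès and Davenport (2013) bound the gain from adaptivity for sparse vectors. Davenport and Arias-Castro (2012) analyze compressive binary search. Malloy and Nowak (2014) attain the optimal energy for nonnegative $k$-sparse vectors, up to constants, with $O(k\log n)$ measurements. Soni and Haupt (2014) treat trees, and Krishnamurthy, Sharpnack and Singh (2013) treat clusters in graphs.

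Closest to our question is the work of Castro and Tánczos (2014). They study intervals, stars and submatrices with unlimited measurements, then design sample-efficient procedures class by class. They ask how many measurements a given class needs. On the classes they cover, these specialized procedures can have smaller logarithmic factors than ours. Krishnamurthy (2015) treats arbitrary finite classes, but under passive coordinatewise observation. We know of no earlier compression theorem for arbitrary adaptive sensing schemes.

Our outline, which cuts a transcript into nearly predictable pieces and samples each by rejection, comes from the protocol compression of Barak, Braverman, Chen and Rao (2010). Speculative decoding (Leviathan, Kalman and Matias, 2023) is related. In those settings likelihood ratios can be computed exactly. Here they are available only through noisy linear measurements that cost energy.

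We also borrow several standard devices:

- halving a list of candidates (Littlestone, 1988);
- extracting many bits from one strong measurement (Indyk, Price and Woodruff, 2011);
- acceptance rules corrected for Gaussian noise (Ceperley and Dewing, 1999);
- random cosine features (Rahimi and Recht, 2007);
- dyadic monitoring of partial sums (Dwork et al., 2010).

Section 2 sets up the problem. Sections 3 and 4 treat real-valued and one-bit measurements. The appendices contain the proofs.

**Notation.** Matrices are identified with vectors in $\mathbb R^n$. For $M\succeq0$, write $\|v\|_M^2=v^\top Mv$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants whose values may change.

## 2 Preliminaries

Let $\Theta\subset\mathbb R^n$ be a known finite set with at least two elements, for example the indicators of a family of activation patterns. The signal is $A=\mu\theta$ with $\theta\in\Theta$ unknown. A measurement is $\langle X_t,A\rangle+\epsilon_t$, where $\|X_t\|\le1$ and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$. We take $\mu$ and $\sigma$ as known. Section 3.2.1 covers unknown bounded amplitudes.

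Dividing by $\sigma$ and setting $x_t=(\mu/\sigma)X_t$ gives

$$y_t=\langle x_t,\theta\rangle+z_t,\qquad z_t\sim\mathcal N(0,1).\tag{1}$$

We call $\|x_t\|^2$ the *energy* of the measurement. An SNR of $\mu/\sigma$ thus allows energy $\mu^2/\sigma^2$ per measurement.

A *scheme* takes a fixed finite number of measurements. Each $x_t$ is a measurable function of a random seed and of $y_1,\dots,y_{t-1}$. The scheme has *energy at most $E$* if $\sum_t\|x_t\|^2\le E$ always. It is *passive* if the $x_t$ do not depend on the responses. Its *transcript* consists of the seed and the responses, and has law $P_\theta$. By the chain rule,

$$\mathrm{KL}(P_u,P_v)=\tfrac12\,\mathbb E_{P_u}\sum_t\langle x_t,u-v\rangle^2.\tag{2}$$

**Localization.** The risk of a scheme with estimator $\hat\theta$ is $\max_{\theta\in\Theta}P_\theta(\hat\theta\ne\theta)$. Let $E^*(\alpha)$ be the infimum of the energies at which risk at most $\alpha$ is attainable with any number of measurements. Let $\mathrm{SNR}^*(m,\alpha)$ be the infimum of the SNRs at which it is attainable with $m$ measurements. By definition,

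$$\mathrm{SNR}^*(m,\alpha)\ge\sqrt{E^*(\alpha)/m}.\tag{3}$$

**Simulation.** A scheme *$\varepsilon$-simulates* another if some function of its transcript has, under every $\theta\in\Theta$, a law within total variation distance $\varepsilon$ of the other scheme's $P_\theta$. Every risk with loss in $[0,1]$ then carries over with an additive error of at most $\varepsilon$.

## 3 Localization from real-valued measurements

### 3.1 Lower bound

The bound (3) can be far from attainable when $m$ is much smaller than $\log|\Theta|$.

**Theorem 1.** *For every $n\ge24$ there is a class $\Theta\subset\{0,1\}^n$ of size $\lceil e^{n/8}\rceil$ such that, for all $m\ge1$ and $\alpha\in[e^{-n/8},1/2]$,*

$$\mathrm{SNR}^*(m,\alpha)\ge2^{-7}\,|\Theta|^{1/(32m)}\sqrt{E^*(\alpha)/m}.$$

### 3.2 Upper bound

Our main theorem shows that no class and no task behaves substantially worse.

**Theorem 2.** *Let $\Theta\subset\mathbb R^n$ be finite, let $H\ge\max(3,\log|\Theta|)$, and let $m\ge1$. Every scheme of energy at most $E$ is $(1/H)$-simulated by a scheme with $m$ measurements, each of energy at most*

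$$C\left(e^{H/m}\log H\right)^C\frac Em.$$

A majority vote over three runs reduces a risk $\alpha\le1/6$ to $3\alpha^2\le\alpha/2$. Applying Theorem 2 to the three runs gives the following.

**Corollary 3.** *Let $\alpha\le1/6$ and $H=\max(\log|\Theta|,4/\alpha)$. For every $m\ge1$,*

$$\sqrt{\frac{E^*(\alpha)}m}\le\mathrm{SNR}^*(m,\alpha)\le C\left(e^{H/m}\log H\right)^C\sqrt{\frac{E^*(\alpha)}m}.$$

For instance, any family of $k$-element patterns has $\log|\Theta|\le k\log n$. At a fixed risk level, $k\log n$ measurements therefore attain the optimal energy up to a power of $\log(k\log n)$.

We now describe the simulator. It guesses a long stretch of responses, called a *draft*, and runs the original scheme on them. This fixes all the sensing vectors of that stretch. Because measurements can be pooled linearly, two of them give an unbiased estimate of the likelihood ratio of the whole draft, which permits rejection sampling.

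The difficulty is that the likelihood ratio is unbounded. The draft may contain a short burst of highly informative steps, and these may be exactly the steps on which the original scheme relies. Discarding such drafts would bias the output. So would cutting them at a point chosen by looking ahead. We cut them at a stopping time that can be found with few measurements.

Fix an integer $R\ge\log^2H$ and put

$$q=\left\lceil\frac H{\log R}\right\rceil,\qquad j=\left\lceil\frac{100\log H}{\log R}\right\rceil,\qquad r=R^{-5},\qquad\eta=R^{-4}.$$

After drawing its seed, we may treat the original scheme as deterministic. A *predictor* for a deterministic scheme is a sequence $a$ of bounded measurable functions $a_t(y_1,\dots,y_{t-1})$. Let $Q_a$ be the law of the draft $y_t=a_t+w_t$, where the $w_t$ are independent standard normals. Define

$$K_a(v)=\mathbb E_{Q_a}\sum_t(\langle x_t,v\rangle-a_t)^2,\qquad M_a=\mathbb E_{Q_a}\sum_tx_tx_t^\top.$$

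Minkowski's inequality gives

$$\big|K_a(u)^{1/2}-K_a(v)^{1/2}\big|\le\|u-v\|_{M_a}.\tag{4}$$

Call $a$ *accurate* if $K_a(\theta)\le R^{-5}$ for the true $\theta$. The next lemma supplies a design under which each candidate either has few neighbours or has a good predictor.

**Lemma 4.** *Fix a deterministic scheme of energy at most $\mathcal E$ and a nonempty $S\subset\Theta$. There is $M\succeq0$ with $\operatorname{tr}M\le6R^2\mathcal E$ and the following property. If $u\in S$ and more than $|S|/R$ points $v\in S$ satisfy $\|v-u\|_M\le r$, then there is a predictor $a$ with $M_a\preceq M$ and $K_a(u)\le49r^2$. If the scheme is passive, $a$ is a constant vector.*

Algorithm 1 finds an accurate predictor. It uses a list $S$ of candidates that starts as $\Theta$ and is shared by all calls. The simulator aborts if the list becomes empty.

> **Algorithm 1: Prediction.** Input: a deterministic scheme. Repeat the following round, replacing $S$ by $S'$ whenever a round ends.
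>
> 1. Take $M$ from Lemma 4. Draw $g\sim\mathcal N(0,M)$, measure $x=(R^3/r)g$, and set $S'=\{v\in S:|y-\langle x,v\rangle|\le R\}$.
> 2. If $|S'|\le3|S|/R$, end the round.
> 3. Find $u\in S'$ with more than half of $S'$ within $M$-distance $r$ of it. If there is none, end the round.
> 4. Measure $j$ independent vectors $x\sim\mathcal N(0,M/r^2)$. If each has $|y-\langle x,u\rangle|\le R$, return the predictor that Lemma 4 gives for $u$.

Algorithm 2 simulates a passive experiment with any number of rows.

> **Algorithm 2: Passive sampling.** Input: a matrix $T$.
>
> 1. Run Algorithm 1 on the passive scheme formed by the rows of $T$, obtaining a vector $a$.
> 2. Make up to $j$ trials. In each, draw $w\sim\mathcal N(0,I)$, measure $x=R^2T^\top w$, and set $V=y/R^2-\langle w,a\rangle$. With probability $\min(1,e^{V-1/R})$, accept and return $a+w$.
> 3. If no trial is accepted, return $a$.

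Algorithm 3 extends a simulated transcript by at most $\ell$ steps. Let $2^b\in[H,2H)$, assume that $2^b$ divides $\ell$, and split the steps into $2^b$ equal consecutive *cells*. A *dyadic interval* is a node of the complete binary tree whose leaves are the cells. Write $J_t$ for the part of the cell of $t$ up to and including $t$. All variables $g$ and $\xi$ below are independent standard normals.

> **Algorithm 3: Active sampling.** Input: a deterministic scheme with $\ell$ steps.
>
> 1. *Draft.* Obtain $a$ from Algorithm 1 and generate $y_t=a_t+w_t$ for $t\le\ell$. Write $f_t(v)=\langle x_t,v\rangle-a_t$ and $f_t=f_t(\theta)$.
> 2. *Coarse test.* For every dyadic $I$ and $i\le R$, obtain $V_{I,i}=\sum_{t\in I}g_{I,i,t}f_t+\sqrt\eta\,\xi_{I,i}$. Raise an alarm at the last step of $I$ if $\hat D(I):=R^{-1}\sum_iV_{I,i}^2>4\eta$.
> 3. *Fine test.* If there is a coarse alarm, take the cell containing the first one. For $t$ in this cell obtain $U_t=f_t+\nu\xi_t$, where $\nu^2=\eta/(8(H+R))$. Let $\hat\theta_t$ minimize $\sum_{i\in J_t}(U_i-f_i(v))^2$ over $v\in\Theta$. Raise an alarm at $t$ if $\hat d_t:=\sum_{i\in J_t}f_i(\hat\theta_t)^2>16\eta$.
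> 4. *Cut.* Let $\tau+1$ be the time of the first alarm of either kind. If there is none, let $\tau=\ell$.
> 5. *Accept.* Obtain
> $$V_1=\sum_{t\le\tau}w_tf_t+\sqrt\eta\,\xi',\qquad V_2=\sum_{t\le\tau}g_tf_t+\sqrt\eta\,\xi''.$$
> Let $\rho$ be $e^{V_1-1/R}\cos V_2$ clipped to $[0,1]$. With probability $\rho$ keep $y_1,\dots,y_\tau$. Otherwise keep nothing.

Every quantity obtained in steps 2, 3 and 5 has the form $\sum_tc_tf_t+\varsigma\xi$ with known $c_t$ and $\varsigma$. It is therefore a known affine function of a measurement with sensing vector $\sum_tc_tx_t/\varsigma$. Each of these three steps is carried out by a single call to Algorithm 2.

#### 3.2.1 The case of infinite classes

Metric entropy can replace $\log|\Theta|$.

**Corollary 5.** *Let $H\ge3$, and suppose that $\Theta$ is covered by at most $e^H$ balls of radius $1/(H^2\sqrt E)$. For $m\ge H$, the conclusion of Theorem 2 holds with error $C/H$.*

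To see this, apply Theorem 2 to the centres of the balls. By (2) and Pinsker's inequality, moving $\theta$ to its centre changes either transcript law by at most $C(\log H)^C/H^2\le C'/H$.

In particular, on the unit ball of $\mathbb R^n$, any adaptive experiment compresses to $O(n\log(2+nE))$ measurements. On $n_1\times n_2$ matrices of rank at most $k$ in that ball, $O(k(n_1+n_2)\log(2+nE))$ measurements suffice.

#### 3.2.2 The size of the minimal energy

Corollary 3 leaves only $E^*$ to be computed, and for that one may use arbitrarily faint measurements. Standard arguments then give general bounds. For a probability vector $w$ on $\Theta$, let $\Sigma_w$ be the covariance matrix of $\theta\sim w$. Put

$$\lambda=\inf_w\frac{\|\Sigma_w\|_{\rm op}}{1-\|w\|_2^2},$$

where the infimum excludes point masses.

**Proposition 6.** *For $\alpha<1/4$,*

$$\frac1{2\lambda}\log\frac1{4\alpha}\le E^*(\alpha)\le\frac8\lambda\log\frac{|\Theta|^2}\alpha.$$

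For every family of polynomially many shapes, the minimax SNR at fixed risk is therefore $1/\sqrt{\lambda m}$, up to logarithmic factors, once $m\ge\log n$.

## 4 Localization from one-bit measurements

A one-bit measurement reveals only whether the response $y_t$ in (1) exceeds a threshold chosen together with $x_t$. Theorem 1 concerns a worst-case class. In the one-bit model, the bounds match for every class.

### 4.1 Lower bound

**Proposition 7.** *If $m$ one-bit measurements attain risk at most $\alpha$, then $m\ge\log_2((1-\alpha)|\Theta|)$ and $\mu/\sigma\ge\sqrt{E^*(\alpha)/m}$.*

Indeed, given the seed, the estimator takes at most $2^m$ values, so $\sum_\theta P_\theta(\hat\theta=\theta)\le2^m$. The second claim follows from (3).

### 4.2 Upper bound

**Theorem 8.** *Let $H\ge\max(3,\log|\Theta|)$. Every scheme of energy at most $E$ is $(2/H)$-simulated by at most $CH$ one-bit measurements, each of energy at most $C(\log H)^CE/H$.*

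*Consequently, for $\alpha\le1/6$, risk at most $\alpha$ is attainable with $m$ one-bit measurements whenever*

$$m\ge C\max(\log|\Theta|,1/\alpha)\qquad\text{and}\qquad\frac\mu\sigma\ge C(\log m)^C\sqrt{\frac{E^*(\alpha)}m}.$$

Thus the two necessary conditions of Proposition 7 are jointly sufficient for every structure, up to a constant in the first and a logarithmic factor in the second.

## References

- E. Arias-Castro (2012). Detecting a vector based on linear measurements. arXiv:1112.6235.
- E. Arias-Castro, E. Candès and M. Davenport (2013). On the fundamental limits of adaptive sensing. arXiv:1111.4646.
- S. Balakrishnan, M. Kolar, A. Rinaldo and A. Singh (2012). Recovering block-structured activations using compressive measurements. arXiv:1209.3431.
- B. Barak, M. Braverman, X. Chen and A. Rao (2010). How to compress interactive communication. *STOC*.
- G. Braun, S. Pokutta and Y. Xie (2014). Info-Greedy sequential adaptive compressed sensing. arXiv:1407.0731.
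- R. Castro and E. Tánczos (2014). Adaptive compressed sensing for support recovery of structured sparse sets. arXiv:1410.4593.
- D. Ceperley and M. Dewing (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.*
- M. Davenport and E. Arias-Castro (2012). Compressive binary search. *ISIT*.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum (2010). Differential privacy under continual observation. *STOC*.
- P. Indyk, E. Price and D. Woodruff (2011). On the power of adaptivity in sparse recovery. *FOCS*.
- S. Kakade and A. Ng (2004). Online bounds for Bayesian algorithms. *NIPS*.
- A. Krishnamurthy (2015). Minimax structured normal means inference. arXiv:1506.07902.
- A. Krishnamurthy, J. Sharpnack and A. Singh (2013). Recovering graph-structured activations using adaptive compressive measurements. arXiv:1305.0213.
- B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
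- Y. Leviathan, M. Kalman and Y. Matias (2023). Fast inference from transformers via speculative decoding. *ICML*.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- M. Malloy and R. Nowak (2014). Near-optimal adaptive compressed sensing. arXiv:1306.6239.
- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NIPS*.
- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NIPS*.
- A. Soni and J. Haupt (2014). On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. arXiv:1306.4391.

## Appendix A: Proofs of Main Results

In Theorems 2 and 8 we may assume that $H$ exceeds a large absolute constant, since raising $H$ to that constant changes only $C$. We then have

$$j^2\le q\le H,\qquad j^2\le R,\qquad R^{-j}\le H^{-100}.$$

For the first inequality, either $j=1$, or $\log R<100\log H$ and hence $q\ge H/(100\log H)$.

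Call a quantity *negligible* if its absolute value is at most $e^{-cR}$. Since $R\ge\log^2H$, a sum of $(HR)^{O(1)}$ negligible quantities is negligible. A negligible quantity is at most $\min(H^{-100},1/R)$.

All choices are resolved by a fixed ordering of $\Theta$, and medians are lower medians. This makes the constructions measurable.

### A.1 Proof of Theorem 1

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of the cube. Greedy packing therefore gives $\lceil e^{n/8}\rceil$ points at pairwise Hamming distance more than $n/4$. Measure each coordinate with energy 8. Maximum likelihood then has risk at most $(|\Theta|-1)e^{-n/4}\le e^{-n/8}$, so $E^*(\alpha)\le8n$.

Now take $m$ measurements, each of energy at most $\kappa$, with risk at most $1/2$. Under the uniform prior, Fano's inequality shows that the mutual information $\mathcal I$ between $\theta$ and the transcript satisfies $\mathcal I\ge n/16-\log2\ge n/32$.

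We bound $\mathcal I$ by the Gaussian mixture argument of Kakade and Ng (2004). Let $\Pi=\mathcal N(0,32I)$, let $p_v$ be the likelihood, and put $p_\Pi=\int p_v\,d\Pi$. Fix a transcript and write $M=\sum_tx_tx_t^\top$. Then

$$\log(p_v/p_\theta)=\Big\langle\sum_tz_tx_t,\ v-\theta\Big\rangle-\tfrac12\|v-\theta\|_M^2.$$

Let $\Sigma=(M+I/32)^{-1}$. Jensen's inequality with respect to $\mathcal N(\theta,\Sigma)$ gives

$$\log\frac{p_\theta}{p_\Pi}\le\tfrac12\operatorname{tr}(M\Sigma)+\mathrm{KL}(\mathcal N(\theta,\Sigma),\Pi)=\tfrac12\log\det(I+32M)+\frac{\|\theta\|^2}{64}.$$

The matrix $M$ has rank at most $m$ and trace at most $m\kappa$. Hence

$$\frac n{32}\le\mathcal I\le\max_\theta\mathrm{KL}(P_\theta,P_\Pi)\le\frac m2\log(1+32\kappa)+\frac n{64}.$$

With $u=n/(32m)$, this yields

$$\kappa\ge\frac{e^u-1}{32}\ge\frac{ue^{u/2}}{32}\ge2^{-13}e^{n/(64m)}\frac{E^*(\alpha)}m.$$

The theorem follows because $\log|\Theta|\le n/4$. ∎

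### A.2 Proof of Lemma 4

For nonempty $W\subset S$, define its *median predictor* by letting $a_t$ be the median of $(\langle x_t,v\rangle)_{v\in W}$. It is constant if the scheme is passive.

Suppose that $v_0\in W$ and that $W_0=\{v\in W:\|v-v_0\|_{M_a}\le2r\}$ has at least $3|W|/4$ points. For every history, at least half of the $v\in W$ satisfy $|\langle x_t,v_0-v\rangle|\ge|\langle x_t,v_0\rangle-a_t|$. At least $|W|/4$ of them lie in $W_0$. Therefore

$$\frac{|W|}4(\langle x_t,v_0\rangle-a_t)^2\le\sum_{v\in W_0}\langle x_t,v_0-v\rangle^2.$$

Summing over $t$ and integrating under $Q_a$ gives $K_a(v_0)\le16r^2$. By (4),

$$K_a(v)^{1/2}\le6r\qquad\text{for all }v\in W_0.\tag{5}$$

We construct $M$ greedily, starting from $M=0$ with no point marked. Suppose that some ball $W=\{v\in S:\|v-u\|_M\le r\}$, with $u\in S$, has more than $|S|/R$ points and contains no marked point. Let $a$ be its median predictor, and add $M_a$ to $M$. There are two cases.

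*Case 1: a point $v_0$ as above exists.* Mark the points of $W_0$. This marks more than $3|S|/(4R)$ new points, so the case occurs at most $4R/3$ times.

*Case 2: no such point exists.* Then more than $|W|^2/4$ ordered pairs in $W$ have $M_a$-distance above $2r$. Before the addition, all of them had $M$-distance at most $2r$. The number of ordered pairs in $S$ at $M$-distance at most $2r$ thus drops by more than $|S|^2/(4R^2)$. This number never increases, so the case occurs at most $4R^2$ times.

The construction stops after at most $6R^2$ additions, each of trace at most $\mathcal E$. At that point every ball with more than $|S|/R$ points contains a marked point. Take the predictor $a$ that marked it. Then $M_a\preceq M$, and (4) and (5) give $K_a(u)^{1/2}\le7r$. ∎

### A.3 Proof of Theorem 2

Fix the true $\theta$. We analyze the three algorithms in turn.

**Lemma A.1.** *Suppose Algorithm 1 is called at most $4q/j$ times, on adaptively chosen inputs. With probability at least $1-H^{-10}$, all of the following hold:*

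- *every call returns an accurate predictor;*
- *the calls use at most $12q$ measurements in total;*
- *in a call whose input has energy at most $\mathcal E$, each measurement has energy at most $R^{20}\mathcal E$.*

*Proof.* Call a round *shrinking* if it ends in step 2, *returning* if it returns a predictor, and *wasted* otherwise. Condition on the past at the start of a round with $\theta\in S$.

The probability that $\theta\notin S'$ is negligible. By Lemma B.1, except with negligible probability, every measurement in the round has energy at most $(R^3/r)^2R\operatorname{tr}M\le R^{20}\mathcal E$.

Suppose step 3 finds $u$ with $\|u-\theta\|_M>R^2r$. The residuals in step 4 are then independent centred normals with standard deviation above $R^2$. They all pass with probability at most $R^{-j}$. If instead $\|u-\theta\|_M\le R^2r$, then (4) gives $K_a(\theta)\le(7+R^2)^2r^2\le R^{-5}$. So the round returns an inaccurate predictor with probability at most $H^{-100}$.

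Next we bound the probability of waste. If $\|v-\theta\|_M>r$, the residual $y-\langle x,v\rangle$ in step 1 has standard deviation above $R^3$. Such a $v$ survives with probability at most $R^{-2}$. By Markov's inequality, with probability at least $1-1/R$, at most $|S|/R$ such points survive.

Assume this happens, that $\theta\in S'$, and that the round is not shrinking. Then more than two thirds of $S'$ lies within distance $r$ of $\theta$. Step 3 therefore finds some $u$, and any such $u$ has $\|u-\theta\|_M\le2r$. The residuals in step 4 have variance at most 5, so they pass except with negligible probability. The round is thus wasted with probability at most $2/R$.

Consider the first $7q$ rounds across all calls, and put $k=\lceil q/j\rceil$. The probability that $k$ of them start with $\theta\in S$ and are wasted is at most

$$\binom{7q}k\Big(\frac2R\Big)^k\le\Big(\frac{14ej}R\Big)^k\le R^{-k/3}\le e^{-H/(3j)}.$$

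Exclude this event. Also exclude, in these rounds, the loss of $\theta$, an excessive energy, and an inaccurate return. The excluded events have total probability at most $H^{-10}$.

A shrinking round divides $|S|$ by at least $R/3\ge\sqrt R$, so there are at most $2q$ such rounds. At most $4q/j$ rounds return, and fewer than $q/j$ are wasted. These counts sum to less than $7q$, so all calls finish within the rounds considered. They use at most $7q+j(5q/j)=12q$ measurements. ∎

**Lemma A.2.** *Condition on the past after step 1 of Algorithm 2, and suppose $a$ is accurate. Each trial accepts with probability at least $1-2/R$. Given acceptance, its output is within negligible total variation distance of $\mathcal N(T\theta,I)$. Except with negligible probability, the trial has energy at most $R^5\|T\|_F^2$. The output of the algorithm is within $H^{-40}$ of $\mathcal N(T\theta,I)$.*

*Proof.* Put $f=T\theta-a$. Then $V=\langle w,f\rangle+z/R^2$ is a centred normal with variance at most $2R^{-4}$.

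Let $\varphi$ be the standard normal density. Weighting by $e^{V-1/R}$ and integrating out $z$ gives $w$ a density proportional to $\varphi(w)e^{\langle w,f\rangle}$, and hence to $\varphi(w-f)$. Its total mass is at least $e^{-1/R}$. Truncating the weight at 1 removes mass at most $\mathbb E[e^V\mathbf 1\{V>1/R\}]$, which is negligible by Cauchy–Schwarz. This proves the first two claims.

The energy bound follows from Lemma B.1. Finally, all $j$ trials fail with probability at most $(2/R)^j\le H^{-50}$. ∎

For the next lemma, let $P$ be the true law of the $\ell$ responses of the input scheme. Given a measurable function $F$ of these responses with values in $[0,1]$, put $\phi_t=\mathbb E_P[F\mid y_1,\dots,y_t]$.

**Lemma A.3.** *Suppose each step of the input to Algorithm 3 has energy at most $\mathcal E/\ell$. Condition on an accurate predictor $a$, and suppose the calls to Algorithm 2 return exact samples. Let $k$ be the number of responses kept. Then:*

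1. *$\mathbb E\phi_k-\phi_0$ is negligible, uniformly in $F$;*
2. *$k=\ell$ with probability at least $1-5/R$;*
3. *except with negligible probability, each matrix passed to Algorithm 2 has $\|T\|_F^2\le R^7\mathcal E$.*

*Proof.* Write $Q=Q_a$, $D(I)=\sum_{t\in I}f_t^2$ and $D_t=D(\{1,\dots,t\})$.

**The stopping time.** Consider a version of the algorithm that runs the fine test in every cell. Let $\Xi$ collect all variables $g$ and $\xi$ used by its coarse and fine tests. Under both $Q$ and $P$, take $\Xi$ independent of the responses.

Given any response sequence, the $V_{I,i}$ with $i\le R$ are independent $\mathcal N(0,D(I)+\eta)$. By Lemmas B.2 and B.3, except with negligible conditional probability, all $I$ and $t$ satisfy

$$\tfrac12(D(I)+\eta)\le\hat D(I)\le2(D(I)+\eta),\qquad\big|\hat d_t^{1/2}-D(J_t)^{1/2}\big|\le\eta^{1/2}.\tag{6}$$

Thus (6) fails with negligible probability under both $Q$ and $P$.

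On (6), a fine alarm in a cell $J$ implies $D(J)>9\eta$, which forces a coarse alarm at the end of $J$. The first alarm therefore lies in the cell of the first coarse alarm, and the two versions have the same $\tau$. It suffices to analyze the version that tests every cell.

Let $\mathcal G_t=\sigma(\Xi,y_1,\dots,y_t)$. Whether there is an alarm at $t$ depends only on $\Xi$ and $(x_i,a_i)_{i\le t}$, which are $\mathcal G_{t-1}$-measurable. Hence $\tau$ is a stopping time for $(\mathcal G_t)$.

The set $\{1,\dots,\tau\}$ is a disjoint union of at most $b$ dyadic intervals and possibly $J_\tau$. None of these raised an alarm. On (6), it follows that $D_\tau\le(7b+25)\eta\le R\eta$. So the $\mathcal G_\tau$-measurable event

$$G=\{D_\tau\le R\eta\}$$

has negligible complement under both laws.

**The acceptance rule.** Put $Z_t=\sum_{i\le t}w_if_i$. The likelihood ratio of $P$ to $Q$ on $\mathcal G_t$ is $L_t=e^{Z_t-D_t/2}$.

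Given $\mathcal G_\tau$, the variables $V_1\sim\mathcal N(Z_\tau,\eta)$ and $V_2\sim\mathcal N(0,D_\tau+\eta)$ are independent. Therefore $\hat L=e^{V_1}\cos V_2$ satisfies

$$\mathbb E[\hat L\mid\mathcal G_\tau]=e^{Z_\tau+\eta/2}\,e^{-(D_\tau+\eta)/2}=L_\tau.\tag{7}$$

For every real $\beta$, the process $e^{\beta Z_t-\beta^2D_t/2}$ is a $Q$-martingale. Optional stopping for $V_1$, and the conditional normal law for $V_2$, give

$$\mathbb E_Q[e^{\beta V_i}\mathbf 1_G]\le e^{\beta^2(R+1)\eta/2}\le e^{\beta^2R^{-3}},\qquad i=1,2.\tag{8}$$

Hence $Q(G\cap\{|V_i|>1/R\})\le2e^{-R/4}$.

When $|V_1|,|V_2|\le1/R$, no clipping occurs and $\rho=e^{-1/R}\hat L\ge1-3/R$. In all cases $|\rho-e^{-1/R}\hat L|\le1+e^{V_1}$. By Cauchy–Schwarz and (8) with $\beta=2$,

$$\mathbb E_Q\big[|\rho-e^{-1/R}\hat L|\,\mathbf 1_G\big]\ \text{ is negligible.}\tag{9}$$

Let $\Delta=\phi_\tau-\phi_0$, so that $|\Delta|\le1$. Write $\approx$ for equality up to a negligible term. By (7) and (9),

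$$\begin{aligned}\mathbb E\phi_k-\phi_0=\mathbb E_Q[\rho\Delta]&\approx e^{-1/R}\,\mathbb E_Q[\hat L\Delta\mathbf 1_G]=e^{-1/R}\,\mathbb E_Q[L_\tau\Delta\mathbf 1_G]\\&=e^{-1/R}\,\mathbb E_P[\Delta\mathbf 1_G]\approx e^{-1/R}\,\mathbb E_P\Delta=0.\end{aligned}$$

The last equality is optional stopping for the $P$-martingale $\phi_t$. This proves claim 1.

**Completion.** Since $a$ is accurate, Markov's inequality gives $Q(D_\ell>\eta)\le1/R$. If $D_\ell\le\eta$ and (6) holds, there is no alarm. Except with negligible probability, $\rho\ge1-3/R$. This proves claim 2.

**Energy.** Given the draft, the matrix in step 2 is a centred Gaussian array with $\mathbb E\|T\|_F^2\le(b+1)R\mathcal E/\eta\le R^6\mathcal E$, so Lemma B.1 applies. The matrix in step 3 has $\|T\|_F^2\le2^{-b}\mathcal E/\nu^2\le R^7\mathcal E$, because $2^b\ge H$. For step 5, apply Lemma B.1 to the predictable vectors $x_t\mathbf 1\{t\le\tau\}$. It gives $\|T\|_F^2\le2R\mathcal E/\eta\le R^7\mathcal E$ except with negligible probability. ∎

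**Assembling the simulator.** Let $s=\lfloor q/j^2\rfloor\ge q/(2j^2)$. If the original scheme has $N_0$ steps, choose a multiple $N\ge2N_0$ of $s2^b$.

Replace each sensing vector $x$ by $k=\max(1,\lceil N\|x\|^2/(2E)\rceil)$ copies of $x/\sqrt k$. The sum of their responses, divided by $\sqrt k$, has the law of the original response. This creates at most $N_0+N/2\le N$ steps. After padding with zero vectors, we may assume that there are exactly $N$ steps, each of energy at most $2E/N$.

Divide them into $s$ *stages* of $\ell=N/s$ steps. Each stage has energy at most

$$\mathcal E=2E/s\le4RE/q.$$

Simulate the stages in order. In each, make up to $j$ attempts, stopping once the stage is complete. An attempt applies Algorithm 3 to the remainder of the stage, continued from the current transcript and padded with zero vectors to length $\ell$. The kept responses, without the padding, are appended to the transcript. If a stage remains incomplete, abort.

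There are at most $sj$ attempts. They make at most $4sj\le4q/j$ calls to Algorithm 1 and at most $3sj^2\le3q$ trials in Algorithm 2.

For the analysis, compare this with an ideal run that differs in two ways.

- From the first violation of the conclusions of Lemma A.1 onward, Algorithm 1 returns the true means $a_t=\langle x_t,\theta\rangle$.
- Each output of Algorithm 2 is replaced by an exact sample, maximally coupled to it given the past.

By Lemmas A.1 and A.2, except with probability $H^{-10}+3qH^{-40}$, there is no violation and the two runs agree.

In the ideal run, Lemma A.3 applies to every attempt, conditionally on its past. Some stage remains incomplete with probability at most $s(5/R)^j\le H^{-49}$.

Fix a measurable set $\mathcal F$ of full transcripts. For a partial transcript $p$, let $\phi(p)=P_\theta(\mathcal F\mid p)$. By claim 1, each attempt changes the expectation of $\phi$ by a negligible amount. Initially $\phi=P_\theta(\mathcal F)$, and on a complete transcript $\phi=\mathbf 1_{\mathcal F}$. Summing over attempts shows that the ideal output is within $H^{-48}$ of $P_\theta$ in total variation.

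The three lemmas also show that, except with probability $H^{-9}$, the real run takes at most $15q$ measurements, each of energy at most $R^{27}\mathcal E\le4R^{28}E/q$. Abort before either limit is exceeded, and output a fixed transcript on any abort. The resulting scheme always obeys these limits, and its total error is at most $1/H$.

**Choice of $R$.** For $m\ge15$, take $R=\lceil\max(\log^2H,e^{30H/m})\rceil$. Then $q\le\lceil m/30\rceil\le m/15$. Split each measurement into $\lfloor m/(15q)\rfloor\ge m/(30q)$ equal copies as above. This gives at most $m$ measurements, each of energy at most $120R^{28}E/m$, as required.

For $m<15$, one measurement suffices. Put $R=\lceil e^{3H}\rceil$ and

$$M=\sum_{v\in\Theta}\mathbb E_{P_v}\sum_tx_tx_t^\top,\qquad\text{so that }\operatorname{tr}M\le e^HE.$$

Draw $g\sim\mathcal N(0,M)$ and measure $x=R^3g$. Abort instead if $\|x\|^2>R^8E$, which has negligible probability.

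A point $v$ with $\|v-\theta\|_M>1/R$ satisfies $|y-\langle x,v\rangle|\le R$ with probability at most $1/R$. The true $\theta$ satisfies it except with negligible probability. Choose any $u\in\Theta$ that satisfies it and output a sample from $P_u$. By (2), Pinsker's inequality and a union bound, the error is at most $(e^H+2)/R\le1/H$. Since $m<15$, we have $R^8E\le Ce^{CH/m}E/m$. ∎

### A.4 Proof of Proposition 6

The lower bound is the averaging argument of Arias-Castro (2012), with the mean $\bar\theta$ of $w$ as the reference signal. By (2),

$$\sum_\theta w_\theta\,\mathrm{KL}(P_{\bar\theta},P_\theta)\le E\|\Sigma_w\|_{\rm op}/2.$$

All but at most one $\theta$ have $P_{\bar\theta}(\hat\theta\ne\theta)\ge1/2$. For these $\theta$, data processing gives $\mathrm{KL}(P_{\bar\theta},P_\theta)\ge\frac12\log\frac1{4\alpha}$. Their total weight is at least $1-\max_\theta w_\theta\ge(1-\|w\|_2^2)/2$. The lower bound follows.

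For the upper bound we measure along a top eigenvector, as in Braun, Pokutta and Xie (2014). Use $N$ steps of energy $h=E/N\le8/\operatorname{diam}(\Theta)^2$. Let $p_\theta$ be the likelihood of the history so far, and put

$$w_\theta\propto\sqrt{p_\theta},\qquad\Phi=\sum_{\theta\ne\theta'}\sqrt{p_\theta p_{\theta'}}.$$

Measure $\sqrt h\,v$, where $v$ is a top unit eigenvector of $\Sigma_w$. Integrating over the next response multiplies the $(\theta,\theta')$ term of $\Phi$ by

$$e^{-h\langle v,\theta-\theta'\rangle^2/8}\le1-h\langle v,\theta-\theta'\rangle^2/16.$$

The average of $\langle v,\theta-\theta'\rangle^2$, weighted by the terms of $\Phi$, is $2\|\Sigma_w\|_{\rm op}/(1-\|w\|_2^2)\ge2\lambda$. Each step therefore multiplies $\int\Phi$ by at most $1-h\lambda/8$. The risk of maximum likelihood is at most the final value of $\int\Phi$, which is at most $|\Theta|^2e^{-\lambda E/8}$. ∎

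### A.5 Proof of Theorem 8

Apply Theorem 2 with $m_0=\lfloor H\rfloor$ measurements, each of energy at most $\mathcal E_0=C(\log H)^CE/H$. We simulate these measurements one at a time. Put $R=\lceil\log^2H\rceil$, and keep a new list $S$, initially $\Theta$.

Given a sensing vector $x$, let $a$ be the median of $(\langle x,v\rangle)_{v\in S}$. Take two one-bit measurements with vector $R^4x$ and thresholds $R^4a+2R$ and $R^4a-2R$.

- If the first response exceeds its threshold, delete every $v$ with $\langle x,v\rangle\le a$ and repeat.
- Otherwise, if the second does not exceed its threshold, delete every $v$ with $\langle x,v\rangle\ge a$ and repeat.
- Otherwise stop.

As long as all noise terms are at most $R$ in absolute value, $\theta$ is never deleted, and each deletion at least halves $S$. On stopping, $|\langle x,\theta\rangle-a|\le3R^{-3}$, so $a$ is accurate for the one-row matrix $T=x^\top$. Except with negligible probability, these searches all succeed and use at most $2m_0+2\log_2|\Theta|$ measurements in total.

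After each search, repeat the trial of Algorithm 2 until it accepts. With $U$ uniform on $(0,1)$, acceptance can be written as $V>1/R+\log U$, which is a one-bit measurement. By Lemma A.2, the accepted value is within negligible distance of $\mathcal N(\langle x,\theta\rangle,1)$.

More than $2m_0$ trials are needed in total only if at least $m_0$ of the first $2m_0$ reject. While the predictors are accurate, this has probability at most $4^{m_0}(2/R)^{m_0}$.

Abort before exceeding $7H$ measurements, or energy $R^8\mathcal E_0$ in one measurement. The additional error is at most $1/H$, which proves the first claim.

For the second claim, apply the first to the majority vote over three runs of a scheme with risk at most $\alpha$ and energy at most $2E^*(\alpha)$. Take $H=m/C_0$, where $C_0$ is the constant in the first claim. The condition on $m$ ensures that $H\ge\max(\log|\Theta|,4/\alpha)$. The risk is then at most $3\alpha^2+2/H\le\alpha$. ∎

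## Appendix B: Collection of concentration results

**Lemma B.1.** *Let $(w_t)$ be an adapted finite sequence of standard normals, each independent of the past. Let $(h_t)$ be predictable vectors with $\sum_t\|h_t\|^2\le\mathcal E$. Then*

$$\mathbb P\Big(\big\|\textstyle\sum_tw_th_t\big\|^2>R\mathcal E\Big)\le2e^{-R/16}.$$

*In particular, the bound holds for any centred Gaussian vector whose expected squared norm is at most $\mathcal E$.*

*Proof.* Let $Y=\sum_tw_th_t$, and let $\Gamma\sim\mathcal N(0,I)$ be independent of everything else. Put $W=\sum_t\langle\Gamma,h_t\rangle^2$ and $\beta^2=1/(8\mathcal E)$. By Cauchy–Schwarz,

$$\mathbb Ee^{\beta^2\|Y\|^2/2}=\mathbb Ee^{\beta\langle\Gamma,Y\rangle}\le\big(\mathbb Ee^{2\beta\langle\Gamma,Y\rangle-2\beta^2W}\big)^{1/2}\big(\mathbb Ee^{2\beta^2W}\big)^{1/2}.$$

The first expectation on the right equals 1, by the exponential martingale given $\Gamma$. Let $\gamma_i$ be the eigenvalues of $\sum_th_th_t^\top$. Given $(h_t)$, the second expectation equals $\prod_i(1-\gamma_i/(2\mathcal E))^{-1/2}\le\sqrt2$. Markov's inequality completes the proof. ∎

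**Lemma B.2** (Laurent and Massart, 2000). *If $X\sim\chi_R^2$ and $u>0$, then each of the events $\{X\ge R+2\sqrt{Ru}+2u\}$ and $\{X\le R-2\sqrt{Ru}\}$ has probability at most $e^{-u}$. In particular, $\mathbb P(X/R\notin[1/2,2])\le2e^{-R/16}$.*

The last lemma is a standard time-uniform bound for least squares; compare Russo and Van Roy (2013).

**Lemma B.3.** *Let $f_t(v)$, for $v\in\Theta$, be fixed numbers. Let $U_t=f_t(\theta)+\nu\xi_t$ with independent standard normals $\xi_t$. Let $\hat\theta_t$ minimize $\sum_{i\le t}(U_i-f_i(v))^2$ over $v\in\Theta$. Then*

$$\mathbb P\Big(\exists t:\ \sum_{i\le t}(f_i(\hat\theta_t)-f_i(\theta))^2>\eta\Big)\le|\Theta|\,e^{-\eta/(8\nu^2)}.$$

*Proof.* Fix $v$ and put $\delta_i=f_i(v)-f_i(\theta)$. If $\hat\theta_t=v$, then $\sum_{i\le t}\delta_i^2\le2\nu\sum_{i\le t}\delta_i\xi_i$. If also $\sum_{i\le t}\delta_i^2>\eta$, the mean-one martingale

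$$\exp\Big(\frac1{2\nu}\sum_{i\le t}\delta_i\xi_i-\frac1{8\nu^2}\sum_{i\le t}\delta_i^2\Big)$$

exceeds $e^{\eta/(8\nu^2)}$. Apply the maximal inequality for nonnegative martingales and sum over $v$. ∎
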